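# Unbounded Weights and a Permanent Slow Phase in Arbitrarily Wide ReLU Classifiers on Orthogonal-Subspace Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long, Yin and Xin analyzed gradient descent for a two-layer ReLU classifier with hinge loss when the classes lie in orthogonal subspaces. Assuming bounded weights, they showed that only finitely many steps belong to a slow phase, in which the weight directions fail to surround the origin. We show that no amount of over-parametrization removes this assumption. For every class dimension $d\ge20$ and every number $k\ge3d$ of neurons for that class, we construct data satisfying all of their data hypotheses with the following property. With probability $1-O(k^{-1/7})$ over a Gaussian initialization, training starts in the fast phase and then falls into the slow phase forever. The weights tend to infinity, although finite weights with zero loss exist. In every dimension $d\ge3$, almost every initialization in the fast phase behaves this way for some admissible data. We also show that at most $O(R^{d+1})$ slow steps occur at weight norm at most $R$, and that this exponent is optimal.

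## 1. Introduction

Convergence proofs for neural networks often assume that the iterates stay bounded. For the hinge loss this looks harmless. A sample stops contributing to the gradient once its margin reaches one, and a wide network can attain that margin everywhere with finite weights.

Long, Yin and Xin [6] give a geometric account of training under this assumption. Each class has a density, bounded above and below, on an annulus in its own $d$-dimensional subspace. Their *geometric condition* (GC) asks that the origin be interior to the convex hull of the directions of the neurons assigned to the class. The steps at which GC fails form the slow phase, and the others form the fast phase. If the weights are bounded by $R$ and the step size is $\eta$, the slow phase has $O(R^{2d+1}/\eta)$ steps, and the squared losses are summable over the fast phase [6, Propositions 3 and 4].

Boundedness is supported in [6] by simulations. Since a wide random initialization satisfies GC with high probability, it is also suggested there that over-parametrization lets training skip the slow phase. We show that both expectations can fail with probability tending to one as the width grows.

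### 1.1. Prior Works and Our Contributions

The boundedness assumption is retained in the later work [7] on quantized networks. In other models, weights are known to diverge when the infimum of the loss is not attained. Examples are exponentially tailed losses [11] and targets that the network cannot represent [2, 4]. Martinelli et al. [9] describe channels along which two output weights diverge with opposite signs. Razin and Cohen [10] obtain divergence despite finite solutions in matrix factorization, using the conserved sign of a determinant. Among other divergence results, Lau [5] finds an open set of divergent initializations at every width for smooth regression networks with a scalar bottleneck. The Gaussian measure of that set is exponentially small in the width.

The first step of our proof is a simple case of the early alignment described by Maennel, Bousquet and Gelly [8]. Our "slots" are extremal vectors in the sense of Boursier and Flammarion [1]. They showed that alignment can destroy the spread of the weight directions at any width, and lead to a spurious stationary point on a three-point regression problem. Holzmüller and Steinwart [3] give another high-probability failure for wide networks. In the model of [6], however, all non-degenerate critical points are global minima [6, Proposition 1], so a different obstruction is needed. Ours is a stable valley at infinity. We know of no earlier high-probability divergence result for wide hinge-loss networks on realizable data.

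Our contributions are the following.

- In every dimension $d\ge20$ and at every large width, we construct data on which Gaussian initialization leads, with high probability, to unbounded weights and a permanent loss of GC.
- For $d\ge3$, we show that every initialization with GC and no parallel neurons has a neighborhood that diverges for some admissible data. The data can be chosen so that GC eventually fails, or so that it eventually holds.
- We improve the slow-phase exponent from $2d+1$ to $d+1$, and prove a matching lower bound on the number of slow steps at norm at most $R$.

**Organization.** Section 2 recalls the model and Section 3 states the main results. Section 4 defines the data and estimates the gradient. Section 5 proves that certain configurations, called traps, are never left. Section 6 constructs the traps.

**Notations.** We write $\sigma(z)=\max(z,0)$, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $e_i$ for coordinate vectors. As in [6], $|W|$ is the sum of the norms of the columns of $W$. The relation $X\asymp Y$ means that $X/Y$ lies between two positive constants independent of the time, the step size and the initialization considered.

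## 2. Problem Setup

We use the model of [6] with two classes, zero bias and fixed output weights $\pm\frac12$. The components of the weights in the two class subspaces evolve independently [6, Lemma 4.1]. We therefore study the first class, identify its subspace with $\mathbb R^d$, and allow any distribution for the second class.

A distribution on $\mathbb R^d$ is **admissible** if it satisfies the data assumptions of [6]:

1. it is supported on an annulus $m\le|x|\le M$, with $0<m<M<\infty$;
2. on that annulus it has a density $p$ with $0<p_{\min}\le p\le p_{\max}<\infty$.

Let $w_1,\dots,w_k$ be the neurons assigned to this class. Let $u_1,\dots,u_{k'}$ be the others, which we call negative. With $W$ the matrix of all of them, the margin, loss and error are

$$f(x)=\sum_{j=1}^k\sigma(\langle w_j,x\rangle)-\sum_{i=1}^{k'}\sigma(\langle u_i,x\rangle),\qquad l(W)=\mathbb E\,\sigma(1-f(x)),\qquad \operatorname{err}(W)=\mathbb P[f(x)\le0].$$

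Ties count as errors. Put $\Omega=\{f<1\}$ and

$$G(w)=\mathbb E\big[\mathbf 1_\Omega(x)\,\mathbf 1_{\{\langle w,x\rangle>0\}}\,x\big].$$

With $\Omega$ evaluated at $W^t$, gradient descent is

$$w_j^{t+1}=w_j^t+\eta\,G(w_j^t),\qquad u_i^{t+1}=u_i^t-\eta\,G(u_i^t).\tag{1}$$

The class weight $\frac12$ has been absorbed into $\eta$.

The vectors $w_1,\dots,w_k$ satisfy **GC** if for every $x\ne0$ some $j$ has $\langle w_j,x\rangle>0$ (see [6, Lemma 5.2]). This is an open condition. It is preserved by invertible linear maps and by positive rescaling of each vector. If GC holds, multiplying all the $w_j$ by a large constant gives zero loss.

## 3. Main Results

**Theorem 3.1.** *There is an absolute constant $K_0$ with the following property. Let $d\ge20$, $k\ge3d$ and $k'\ge1$. There are an admissible distribution and a number $T$ such that, for all $\alpha,\eta\in(0,1]$, if the entries of $W^0$ are independent $N(0,\alpha^2)$, then with probability at least $1-K_0k^{-1/7}$:*

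1. *GC holds at $t=0$;*
2. *GC fails at every $t\ge T/\eta$;*
3. *for $t\ge T/\eta$,*
$$|W^t|\asymp(\eta t)^{1/21},\qquad l(W^t)\asymp\operatorname{err}(W^t)\asymp(\eta t)^{-19/21}.$$

*Proof of Theorem 3.1.* Templates, slots, traps and the cones $\mathcal K$ are defined in Section 4.2. Take the template of Proposition 3. Almost surely, the first 19 coordinates of $w_j^0$ lie in one of its cells. Let $c_j$ be the slot of that cell. The $c_j$ are independent and uniform, so they form a slow trap with probability $1-O(k^{-1/7})$.

Choose $\kappa>0$ small and $R_0$ large so that, with probability at least $1-1/k$, we have $|W^0|\le R_0$ and $w_j^0\in\mathcal K(c_j,\kappa)$ for all $j$. The choice made for $\alpha=1$ works for all $\alpha\le1$. Proposition 2, applied to the finite family of slow traps, gives statements 2 and 3.

By Wendel's theorem [12] (see also [6, Remark 3]), GC fails initially with probability $2^{1-k}\sum_{i<d}\binom{k-1}{i}$. For $k\ge3d$, Hoeffding's inequality bounds this by $e^{-(k-1)/18}$. ∎

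If the data may depend on the initialization, dimension three is enough.

**Theorem 3.2.** *Let $2\le n<d$. Let $\bar W$ be any weights for which $\bar w_1,\dots,\bar w_k$ satisfy GC and are pairwise linearly independent. There are admissible distributions $\mathcal D'$ and $\mathcal D''$, a neighborhood $U$ of $\bar W$, and a number $T$ such that, for $W^0\in U$, $\eta\in(0,1]$ and $t\ge T/\eta$, both distributions give*

$$|W^t|\asymp(\eta t)^{1/(n+2)},\qquad l(W^t)\asymp(\eta t)^{-n/(n+2)}.\tag{2}$$

*At all these times, GC fails under $\mathcal D'$ and holds under $\mathcal D''$.*

*Proof of Theorem 3.2.* Since $n\ge2$, projection onto a generic $n$-dimensional subspace preserves pairwise independence. In coordinates adapted to such a subspace, write $\bar w_j=(\bar b_j,\bar a_j)$. The unit vectors $\hat b_j=\bar b_j/|\bar b_j|$ satisfy GC in $\mathbb R^n$. We apply Proposition 4 to them twice.

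First let every column of $A^\circ$ be $e_1$. The resulting trap is slow. Next let the columns be $a_j^\circ=\bar a_j/|\bar b_j|$. The vectors $(c_j,a_j^\circ)$ are the images of $\bar w_j/|\bar b_j|$ under one invertible linear map, so they satisfy GC. Since GC is open, this trap is fast when $\epsilon$ is small.

In both cases $c_j$ is a positive multiple of $\bar b_j$. Thus $\bar w_j$ lies in the open cone $\mathcal K(c_j,\kappa)$ for small $\kappa$, and Proposition 2 applies. ∎

**Theorem 3.3.** *Let $T_1(R)$ be the set of times at which $|W^t|\le R$ and GC fails.*

1. *For every admissible distribution in dimension $d\ge2$ there is $K$ such that $|T_1(R)|\le1+KR^{d+1}/\eta$, whenever $R\ge1/M$ and some $w_j^0\ne0$.*
2. *For the trajectories of Theorem 3.2 with $n=d-1$ and distribution $\mathcal D'$, we have $|T_1(R)|\asymp R^{d+1}/\eta$ for all large $R$.*

*Proof of Theorem 3.3.* Statement 2 follows from (2). For statement 1 we sharpen the argument of [6, Proposition 3]. For $w_j^t\ne0$,

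$$|w_j^{t+1}|-|w_j^t|\ge\eta\,\mathbb E\big[\mathbf 1_\Omega\,\sigma(\langle w_j^t/|w_j^t|,x\rangle)\big]\ge0.$$

Let $t\in T_1(R)$. On the unit sphere, the function $v\mapsto\max_{j:w_j^t\ne0}\langle w_j^t,v\rangle$ takes a positive value and a nonpositive value. It therefore vanishes at some $v$. Let $j$ attain the maximum there.

Put $\delta=1/(MR)$. Every point of the annulus with $|x/|x|-v|<\delta$ has $f(x)<RM\delta=1$. Since $w_j^t\perp v$, these points contribute at least $\lambda\delta^d$ to the expectation above, where $\lambda>0$ depends only on the distribution. Hence the nondecreasing sum $\sum_j|w_j^t|$ gains at least $\lambda\eta\delta^d$ at each $t\in T_1(R)$. At these times it is at most $R$, which gives the bound. ∎

**Remark 1.** Both phase estimates of [6] fail without boundedness. Under $\mathcal D'$ the slow phase is infinite. Under $\mathcal D''$ with $n=2$, the sum of $l(W^t)^2$ over the fast phase diverges. The loss still tends to zero in all our examples.

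**Remark 2.** The data in Theorem 3.1 depend on the width. This is necessary: if the distribution, $\alpha$ and $k'$ are fixed, the uniform law of large numbers gives $l(W^0)=0$ with probability tending to one. Our densities are discontinuous, the ratios $p_{\max}/p_{\min}$ and $M/m$ are large, and $M$ is small. For data of unit scale, the result therefore concerns all sufficiently small initializations and step sizes. We have not optimized the dimension 20 or the very large constant $K_0$.

**Remark 3.** The upper bound in Theorem 3.3 covers trajectories bounded by $R$ for all time, as in [6]. The trajectories in the lower bound later exceed norm $R$. They exist for every $d\ge3$ and every $k\ge d+1$.

## 4. Preliminaries

### 4.1. Negative Neurons

The next lemma is essentially [6, Lemma 5.1]. We include its short proof.

**Lemma 4.1.** *For each admissible distribution $\mathcal D$ there is $K_{\mathcal D}\ge1$ such that $|u_i^t|\le\max\{|u_i^0|,K_{\mathcal D}\eta\}$ for all $i$ and $t$.*

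*Proof of Lemma 4.1.* Let $C_p$ bound the densities of all one-dimensional marginals, and put $P=\mathbb P[x\in\Omega,\ \langle u,x\rangle>0]$. Then $|G(u)|\le MP$, and

$$\langle u,G(u)\rangle\ge|u|\int_0^\infty\sigma(P-C_ph)\,dh=\frac{|u|P^2}{2C_p}.$$

Hence $|u-\eta G(u)|^2\le|u|^2-\eta P^2(|u|/C_p-\eta M^2)$. The norm cannot increase when $|u|\ge\eta C_pM^2$, and it never increases by more than $\eta M$ in one step. ∎

### 4.2. Templates and Traps

Fix $2\le n<d$ and split $\mathbb R^d=\mathbb R^n\times\mathbb R^{d-n}$ into horizontal and vertical parts. Write $x=(s,y)$ and $w_j=(b_j,a_j)$, and let $B$ and $A$ have columns $b_j$ and $a_j$. For a matrix $\Theta$ with columns $\theta_j\in\mathbb R^n$, put

$$F_\Theta(s)=\sum_j\sigma(\langle\theta_j,s\rangle).$$

Most of our data will be almost horizontal, and will make $B$ grow. The set $\Omega$ then shrinks to a thin tube around $\{s=0\}$. A small amount of additional data will act on $A$ like a strongly convex least-squares problem. This keeps $A$ too small to fit the tube, which in turn keeps $B$ growing.

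A **template** consists of two finite sets of nonzero vectors in the closed unit ball of $\mathbb R^n$:

- the *guides* $\omega$, with positive weights $\pi(\omega)$ summing to one;
- the *probes* $\zeta$, with positive weights $\nu(\zeta)$ summing to one, and targets $\psi(\zeta)\in\mathbb R^{d-n}$.

Let $\tau$ have density $n\tau^{n-1}$ on $[0,1]$. Let $\xi$ be uniform in the unit ball of $\mathbb R^n$, and let $z$ be uniform on $\{1\le|z|\le2\}\subset\mathbb R^{d-n}$. For small $\gamma>0$, define $\mathcal D_\gamma$ as the following mixture, with independent draws except as indicated.

1. With probability $1-\gamma^2-\gamma^4$, draw $\omega\sim\pi$ and set $x=(\tau(\omega+\gamma^4\xi),\gamma^4z)$.
2. With probability $\gamma^2$, draw $\zeta\sim\nu$ and set $x=(\tau(\zeta+\gamma^4\xi),y)$. Given $\zeta$, the vector $y$ has density $1+n\gamma\langle\psi(\zeta),y\rangle$ relative to the law of $z$.
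3. With probability $\gamma^4$, draw $x$ uniformly from $\{\gamma^4\le|x|\le3\}$.

This distribution is admissible with $m=\gamma^4$ and $M=3$. The third part gives the lower bound on the density. For the upper bound, suppose that $\omega'$ has a density at most $K$, supported in $\lambda\le|\omega'|\le2$. Then the density of $\tau\omega'$ at $s$ is at most

$$\int_{|s|/2}^{|s|/\lambda}nK\,\frac{d\tau}{\tau}=nK\log(2/\lambda).$$

A **slot** is a vector $c\in\mathbb R^n$, orthogonal to no guide, such that

$$c=\frac n{n+1}\sum_{\omega:\langle c,\omega\rangle>0}\pi(\omega)\,\omega.\tag{3}$$

In particular $|c|\le1$. For $\kappa>0$ define the open convex cone

$$\mathcal K(c,\kappa)=\big\{w=(b,a):\ \operatorname{sgn}(\langle c,\omega\rangle)\,\langle b,\omega\rangle>\kappa|w|\text{ for every guide }\omega\big\}.$$

Let $C=[c_1,\dots,c_k]$ be a matrix of slots. Given $\phi,\epsilon>0$, set

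$$\Gamma=(n+1)2^{n+2},\qquad\epsilon_1=2\Gamma\epsilon,\qquad\epsilon_2=\epsilon+k\epsilon_1/\phi,\qquad\Delta=2\Gamma\epsilon_2,$$

and let $\mathcal N=\{\Theta:|\theta_j-c_j|\le\Delta\text{ for all }j\}$. For a guide or probe $\omega$, let $\chi(\omega)\in\{0,1\}^k$ have entries $\mathbf 1_{\{\langle c_j,\omega\rangle>0\}}$.

We call $C$, with the parameters $\phi$ and $\epsilon$, a **trap** if:

- **(T1)** $\epsilon_2\le\frac12$, and $|F_C(\omega)-\phi|\le\epsilon\phi$ for every guide;
- **(T2)** for every $\Theta\in\mathcal N$, the columns satisfy GC in $\mathbb R^n$, and none is orthogonal to a guide or a probe;
- **(T3)** the vectors $\chi(\zeta)$ of the probes span $\mathbb R^k$.

For $\Theta\in\mathcal N$, define

$$A^*(\Theta)=\operatorname*{argmin}_{A\in\mathbb R^{(d-n)\times k}}\ \sum_\zeta\frac{\nu(\zeta)}{F_\Theta(\zeta)^n}\,|\psi(\zeta)-A\chi(\zeta)|^2,\qquad H(\Theta)=\sum_\zeta\frac{\nu(\zeta)}{F_\Theta(\zeta)^n}\,\chi(\zeta)\chi(\zeta)^\top.\tag{4}$$

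By (T2), each $F_\Theta(\zeta)$ is positive and linear in $\Theta$ on the compact convex set $\mathcal N$. By (T3), $H$ is uniformly positive definite there. Thus $A^*$ is well defined and Lipschitz on $\mathcal N$.

A trap is **slow** if the first row of $A^*(\Theta)$ has positive entries for all $\Theta\in\mathcal N$. It is **fast** if the vectors $(\theta_j,a_j^*(\Theta))$ satisfy GC in $\mathbb R^d$ for all $\Theta\in\mathcal N$.

### 4.3. Gradient Estimates

Fix a trap. Here and in Section 5, the constants in $O(\cdot)$ may depend on $d$, the template, the trap and $\kappa$. They do not depend on $\gamma$, $\eta$, $t$ or $r$. The parameter $\gamma$ is always sufficiently small.

Put $\rho_0=1/(24k)$ and $g(h)=\max(1,h)^{-n-1}$. For every $B\in\mathbb R^{n\times k}$, define

$$L_\omega(B)=\langle B\chi(\omega),\omega\rangle,\qquad V(B)=\frac n{n+1}\sum_\omega\pi(\omega)\,g(L_\omega(B))\,\omega\,\chi(\omega)^\top.$$

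If $B$ is a positive multiple of an element of $\mathcal N$, then $L_\omega(B)=F_B(\omega)$. We shall assume that

$$3\sum_i|u_i|\le\gamma^2.\tag{5}$$

With $f^+(x)=\sum_j\sigma(\langle w_j,x\rangle)$, this gives $f^+-\gamma^2\le f\le f^+$ on the support of $\mathcal D_\gamma$. Let $G^s$ and $G^y$ be the horizontal and vertical blocks of $[G(w_1),\dots,G(w_k)]$, and write $\mathbb E[zz^\top]=\varsigma I$.

**Lemma 4.2.** *Assume (5), $\|A\|\le1$, and $B=r\Theta$ with $\Theta\in\mathcal N$ and $r\ge\rho_0$. Under $\mathcal D_\gamma$,*

$$\mathbb P[\Omega]=O(r^{-n}),\qquad G^y=O(\gamma^2r^{-n}),\qquad G^s=V(B)+O(\gamma^2r^{-n-1}).\tag{6}$$

*There is a constant $\rho_1\ge1$, independent of $\gamma$, such that for $r\ge\rho_1$,*

$$G^y=n\varsigma\gamma^2r^{-n}\Big[(\gamma A^*(\Theta)-A)H(\Theta)+O(\gamma^2+\|A\|^2)\Big].\tag{7}$$

*Proof of Lemma 4.2.* By (T2) and compactness there is $\lambda>0$ such that

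$$F_\Theta(s)\ge\lambda|s|,\qquad\operatorname{sgn}(\langle c_j,\omega\rangle)\,\langle\theta_j,\omega'\rangle\ge\lambda$$

for all $s$, and for all $\omega'$ within $\gamma^4$ of a guide or probe $\omega$.

A point of $\Omega$ in the support satisfies $\lambda r|s|\le f^+(x)+3k\le2+3k$, so $|s|=O(1/r)$. Conditionally on each of the three parts of the mixture, $\Omega$ therefore has probability $O(r^{-n})$. It follows that:

- parts 2 and 3 contribute $O(\gamma^2r^{-n-1})$ to $G^s$;
- parts 1 and 3 contribute $O(\gamma^4r^{-n})$ to $G^y$;
- part 2 contributes $O(\gamma^2r^{-n})$ to $G^y$.

This proves the first two estimates in (6).

Now fix $\omega$ and $\omega'$ as above, fix $|y|\le2$, and let $x=(\tau\omega',y)$. If $\tau>\|A\||y|/(\lambda r)$, the active neurons are given by $\chi=\chi(\omega)$, and

$$f^+(x)=\tau rF_\Theta(\omega')+\langle A\chi,y\rangle.$$

Using (5) and $F_\Theta(\omega')=F_\Theta(\omega)+O(\gamma^4)$, we obtain

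$$\mathbf 1_\Omega(x)\mathbf 1_{\{\langle w_j,x\rangle>0\}}=\chi_j\mathbf 1_{\{\tau<\tau^*\}},\qquad\tau^*=\frac{\sigma(1-\langle A\chi,y\rangle)}{rF_\Theta(\omega)}=O(1/r),\tag{8}$$

unless $\tau\le\|A\||y|/(\lambda r)$ or $|\tau-\tau^*|=O(\gamma^2/r)$. The exceptional values of $\tau$ are $O(1/r)$, and they have probability $O\big((\|A\|^n|y|^n+\gamma^2)r^{-n}\big)$.

In part 1 we have $|y|\le2\gamma^4$, so $\tau^*=1/L_\omega(B)+O(\gamma^4/r)$. Since $\mathbb E[\tau\mathbf 1_{\{\tau L<1\}}]=\frac n{n+1}g(L)$, the last estimate in (6) follows.

For part 2, choose $\rho_1$ so that $\tau^*\le1$ when $r\ge\rho_1$. Because $n\ge2$, the average over $\tau$ of the left side of (8) is

$$r^{-n}\Big[\chi_jF_\Theta(\zeta)^{-n}\big(1-n\langle A\chi,y\rangle\big)+O(\gamma^2+\|A\|^2)\Big].$$

Given $\zeta$, the symmetry of $z$ gives $\mathbb Ey=n\gamma\varsigma\psi(\zeta)$ and $\mathbb E[yy^\top]=\varsigma I$. Multiplying by $y$ and averaging yields

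$$G^y=n\varsigma\gamma^2r^{-n}\Big[\sum_\zeta\frac{\nu(\zeta)}{F_\Theta(\zeta)^n}\big(\gamma\psi(\zeta)-A\chi(\zeta)\big)\chi(\zeta)^\top+O(\gamma^2+\|A\|^2)\Big].$$

The normal equations of (4) turn this into (7). ∎

## 5. Divergence Analysis

We compare the horizontal weights with $r_tC$, where

$$r_0=0,\qquad r_{t+1}=r_t+\eta\,g(\phi r_t).$$

For $r\ge\rho_0$ we have $g(\phi r)\asymp r^{-n-1}$. Hence $r_{t+1}^{n+2}-r_t^{n+2}\asymp\eta$ once $r_t\ge\rho_0$, and

$$r_t\asymp(\eta t)^{1/(n+2)}\quad\text{for }\eta\le1\le\eta t.\tag{9}$$

**Proposition 1.** *Let $C$ be a trap, let $\kappa>0$, and let $\gamma$ be sufficiently small. Run (1) on $\mathcal D_\gamma$ with $\eta\le\gamma^2$. Suppose that $w_j^0\in\mathcal K(c_j,\kappa)$ and $|w_j^0|\le\gamma^2$ for all $j$, and that (5) holds at all times. Then, whenever $r_t\ge2\gamma^{-2}$,*

$$\Theta_t:=B_t/r_t\in\mathcal N,\qquad A_t=\gamma A^*(\Theta_t)+O(\gamma^2).$$

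*Proof of Proposition 1.* Decreasing $\kappa$ if necessary, we may assume that $(c_j,0)\in\mathcal K(c_j,\kappa)$ for all $j$.

**Step 1: alignment.** Let $t_0$ be the first time with $\eta t\ge\rho_0$. For $t\le t_0$ we have $|w_j^t|\le\gamma^2+3\eta t\le4\rho_0$. Thus $f\le\frac12$ on the support, and $\Omega$ contains all the data. Condition (T1) gives $\phi\le2k$, so $r_t=\eta t$ at these times.

Let $w\in\mathcal K(c_j,\kappa)$, and let $x$ come from part 1 of the mixture with guide $\omega$. Then

$$\operatorname{sgn}(\langle c_j,\omega\rangle)\,\langle w,x\rangle\ge|w|\big(\tau(\kappa-\gamma^4)-2\gamma^4\big),$$

which is positive unless $\tau=O(\gamma^4)$. By (3), $G(w)=(c_j,0)+O(\gamma^2)$. This vector lies in $\mathcal K(c_j,\kappa)$, because the cone is open. By convexity $w_j^t$ stays in the cone until $t_0$, and

$$B_{t_0}=r_{t_0}C+O(\gamma^2),\qquad A_{t_0}=O(\gamma^2).\tag{10}$$

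We now prove by induction that, for all $t\ge t_0$,

$$\|B_t-r_tC\|\le\sqrt k\,\epsilon_1r_t,\qquad\max_j|b_j^t-r_tc_j|\le\Delta r_t,\qquad\|A_t\|\le K_1\gamma.\tag{11}$$

The constant $K_1$ is chosen in Step 3. For small $\gamma$, the case $t=t_0$ follows from (10). Assume (11) up to time $t$. Lemma 4.2 then applies at all times from $t_0$ to $t$.

**Step 2: horizontal bounds.** For $h>0$ and $|e|\le\frac12$, the mean value theorem gives $|g((1+e)h)-g(h)|\le\Gamma|e|g(h)$. Together with (3), this shows that for $0\le e\le\frac12$,

$$\max_\omega|L_\omega(B)-\phi r|\le e\phi r\quad\Longrightarrow\quad\max_j|V_j(B)-g(\phi r)c_j|\le\Gamma e\,g(\phi r).\tag{12}$$

Here $V_j$ is the $j$-th column of $V$.

The field $V$ is the negative gradient of

$$B\mapsto\frac n{n+1}\sum_\omega\pi(\omega)\int_{L_\omega(B)}^\infty g(h)\,dh.$$

Each $L_\omega$ is linear, and $g$ is nonincreasing and $(n+1)$-Lipschitz. This function is therefore convex, with an $nk$-Lipschitz gradient. By the co-coercivity of such gradients, the map $B\mapsto B+\eta V(B)$ is nonexpansive for $\eta\le2/(nk)$.

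Apply this to $B_t$ and $r_tC$. Using (6), and then (12) with $e=\epsilon$, we get

$$\begin{aligned}\|B_{t+1}-r_{t+1}C\|&\le\|B_t-r_tC\|+\eta\|V(r_tC)-g(\phi r_t)C\|+O(\eta\gamma^2r_t^{-n-1})\\&\le\sqrt k\,\epsilon_1r_t+\big(\sqrt k\,\Gamma\epsilon+O(\gamma^2)\big)(r_{t+1}-r_t).\end{aligned}$$

Since $\epsilon_1=2\Gamma\epsilon$, the first bound in (11) holds at time $t+1$.

The first bound at time $t$ also gives, by (T1) and Cauchy–Schwarz,

$$|L_\omega(B_t)-\phi r_t|\le\epsilon\phi r_t+k\epsilon_1r_t=\epsilon_2\phi r_t.$$

A second use of (12) shows that

$$|b_j^{t+1}-b_j^t-(r_{t+1}-r_t)c_j|\le\big(\Gamma\epsilon_2+O(\gamma^2)\big)(r_{t+1}-r_t)\le\Delta(r_{t+1}-r_t).$$

This proves the second bound at time $t+1$.

**Step 3: vertical bound.** There are $O(1/\eta)$ steps with $r_t<\rho_1$. At each of them, (6) and (10) give $\|A_{t+1}\|=O(\gamma^2)$, which suffices.

Suppose that $r_t\ge\rho_1$, and put $h_t=n\varsigma\eta\gamma^2r_t^{-n}$. By (7),

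$$A_{t+1}=A_t+h_t\big(\gamma A^*(\Theta_t)-A_t\big)H(\Theta_t)+h_t\,O(\gamma^2+\|A_t\|^2).\tag{13}$$

Let $\lambda>0$ be a lower bound for the eigenvalues of $H$ on $\mathcal N$. For small $\gamma$, the operator norm of $I-h_tH(\Theta_t)$ is at most $1-\lambda h_t$. Hence

$$\|A_{t+1}\|\le(1-\lambda h_t)\|A_t\|+K_2h_t(\gamma+\|A_t\|^2),$$

where $K_2$ does not depend on $K_1$. Take $K_1=2K_2/\lambda$ and $\gamma\le K_1^{-2}$. The right side is then at most $K_1\gamma$, which completes the induction.

**Step 4: tracking.** Put $D_t=A_t-\gamma A^*(\Theta_t)$, and consider the times with $r_t\ge\gamma^{-2}$. By (6), $\|\Theta_{t+1}-\Theta_t\|=O(\eta r_t^{-n-2})$. Since $A^*$ is Lipschitz,

$$\gamma\|A^*(\Theta_{t+1})-A^*(\Theta_t)\|=O(h_t\gamma^{-1}r_t^{-2})=O(h_t\gamma^2).$$

Thus (11) and (13) give

$$\|D_{t+1}\|\le(1-\lambda h_t)\|D_t\|+O(h_t\gamma^2).$$

At these times $h_t\ge n\varsigma\eta r_t^{-n-1}$, so $\lambda h_t\ge\lambda'(r_{t+1}-r_t)$ for a constant $\lambda'>0$. At the first of them, $r_t\le\gamma^{-2}+1$ and $D_t=O(\gamma)$. Once $r_t\ge2\gamma^{-2}$, we conclude that

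$$\|D_t\|\le O(\gamma)\,e^{-\lambda'(\gamma^{-2}-1)}+O(\gamma^2)=O(\gamma^2).\qquad∎$$

Rescaling the data removes the smallness assumptions.

**Proposition 2.** *Fix a template, a finite family of its traps with $k$ columns, an integer $k'\ge1$, and $\kappa,R_0>0$. There are an admissible distribution and a number $T$ with the following property. Suppose that $\eta\in(0,1]$, $|W^0|\le R_0$, and $w_j^0\in\mathcal K(c_j,\kappa)$ for all $j$, where $C$ belongs to the family. Then for all $t\ge T/\eta$:*

1. *the estimates (2) hold;*
2. *if $C$ is slow, GC fails and $\operatorname{err}(W^t)\asymp l(W^t)$;*
3. *if $C$ is fast, GC holds.*

*Proof of Proposition 2.* Take $\gamma$ small enough for all traps in the family, and put $\delta=\gamma^2/(3k'K_{\mathcal D_\gamma})$. First run (1) on $\mathcal D_\gamma$ with $\eta\le\delta$ and $|W^0|\le\delta$. Lemma 4.1 gives (5) at all times, so Proposition 1 applies.

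Let $r_t\ge2\gamma^{-2}$. Then $|W^t|\asymp r_t$, and by (6),

$$\operatorname{err}(W^t)\le l(W^t)\le(1+\gamma^2)\,\mathbb P[\Omega]=O(r_t^{-n}).$$

For a small constant $\lambda>0$, consider

$$E_t=\{(s,y):|s|\le\lambda\gamma/r_t,\ |y+e_1|\le\lambda\}.$$

Part 3 of the mixture gives $\mathbb P[E_t]\ge\lambda_\gamma r_t^{-n}$ for some $\lambda_\gamma>0$. On $E_t$ we have $f\le f^+=O(\gamma)$, so $f\le\frac12$. Therefore $l(W^t)\asymp r_t^{-n}$, and (9) gives (2).

If $C$ is slow, compactness of $\mathcal N$ gives $\lambda'>0$ with $\langle a_j^t,e_1\rangle\ge\lambda'\gamma$ for all $j$. On $E_t$ we then have

$$\langle w_j^t,x\rangle\le-\lambda'\gamma+O(\lambda\gamma)<0,$$

provided $\lambda$ was chosen small enough. Thus GC fails and $\operatorname{err}(W^t)\ge\mathbb P[E_t]$.

If $C$ is fast, the vectors $(b_j^t/r_t,a_j^t/\gamma)$ are within $O(\gamma)$ of a compact set of configurations satisfying GC. For small $\gamma$ they satisfy GC, and hence so do the $w_j^t$.

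Finally, choose $\beta>0$ with $\beta R_0\le\delta$ and $\beta^2\le\delta$, and use the law of $\beta x$ for $x\sim\mathcal D_\gamma$. If $W^t$ follows (1) for this law with step $\eta$, then $\beta W^t$ follows (1) for $\mathcal D_\gamma$ with step $\beta^2\eta$. The loss, the error and GC are unchanged. ∎

## 6. Construction of Traps

A random configuration must meet two competing demands. The neurons need distinct slots for (T3), which requires many more than $k^2$ slots. The slots must also be far enough apart that fluctuations of order $k^{-1/2}$ do not violate (T2). A product of nine polygons meets both demands.

By a *cell* of a finite set of vectors we mean a connected component of the complement of their orthogonal hyperplanes.

**Proposition 3.** *Let $n=19<d$. For every $k$ there is a template with the following properties. The cells of its guides have equal standard Gaussian measure, and each contains exactly one slot. Moreover, $k$ independent uniform slots form a slow trap with probability $1-O(k^{-1/7})$, with an absolute implied constant.*

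*Proof of Proposition 3.* Write $\mathbb R^{19}=(\mathbb R^2)^9\times\mathbb R$, and set

$$N=4\lceil k^{5/21}\rceil,\qquad\mu=\frac1{N\sin(\pi/N)}\in\Big[\frac1\pi,\frac12\Big],\qquad\varrho=\frac{19\mu}{200}.$$

**Guides and slots.** In each of the nine planes, take the $N$ unit vectors at angles $2\pi i/N$, each with weight $1/(10N)$. Add the two guides $\pm2\mu e_{19}$, each with weight $1/20$.

Since $4$ divides $N$, each cell is a product of nine sectors of angle $2\pi/N$ and a half-line. There are $2N^9$ cells, all congruent. The sectors have unit bisectors at angles $(2i+1)\pi/N$.

In any one plane, the guides having positive inner product with a given bisector sum to $N\mu$ times that bisector. Hence (3) has exactly one solution in each cell, namely

$$c=\varrho\,(v,\iota),$$

where $v\in\mathbb R^{18}$ lists the nine bisectors and $\iota=\pm1$ is the sign of the half-line. We call $\iota$ the sign of the slot. The set of slots is invariant under negation. For a uniform slot $c$ and any guide $\omega$, the same summation gives

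$$0\le\sigma(\langle c,\omega\rangle)\le\varrho,\qquad\mathbb E\,\sigma(\langle c,\omega\rangle)=\mu\varrho.\tag{14}$$

**Probes.** Put $\vartheta=9-\sin^2(\pi/N)$. For each slot $c=\varrho(v,\iota)$, take the probe

$$\zeta_c=\tfrac1{10}(v,-\iota\vartheta).$$

These probes have norm less than one, and we give them equal weights. Add the probes $\pm e_{19}$, each with $\Lambda$ times that weight. The number $\Lambda\ge1$ is chosen at the end. All targets equal $e_1\in\mathbb R^{d-19}$.

For a slot $c'=\varrho(v',\iota')$,

$$\langle c',\zeta_c\rangle=\tfrac\varrho{10}\big(\langle v,v'\rangle-\iota\iota'\vartheta\big).$$

We have $\langle v,v\rangle=9$, while $\langle v,v'\rangle\le9-2\sin^2(\pi/N)$ for $v'\ne v$. Applying this to $c'$ or $-c'$, whichever has sign $\iota$, shows that

$$\langle c',\zeta_c\rangle>0\iff c'=c,\ \text{ or }\ \iota'=-\iota\text{ and }c'\ne-c.\tag{15}$$

It also shows that $|\langle c',\zeta_c\rangle|\ge\frac\varrho{10}\sin^2(\pi/N)$. The same lower bound holds for the inner product of a slot with any guide or with $\pm e_{19}$.

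**A good event.** Put $\phi=k\mu\varrho$ and $\epsilon=\epsilon_0/N^2$. Since $k/\phi$ is bounded by an absolute constant, so is $\Delta/\epsilon$. Fix an absolute $\epsilon_0>0$ such that

$$\epsilon_2\le\tfrac12,\qquad\Delta<\tfrac\varrho{10}\sin^2(\pi/N).\tag{16}$$

Call $C$ *good* if:

- (a) $|F_C(\omega)-\phi|\le\epsilon\phi$ for every guide;
- (b) every open orthant of $\mathbb R^{19}$ contains some $c_j$;
- (c) $c_i\ne\pm c_j$ whenever $i\ne j$.

By (14), Hoeffding's inequality and union bounds, a random $C$ fails to be good with probability at most

$$2(9N+2)e^{-2k\mu^2\epsilon^2}+2^{19}(1-2^{-19})^k+k^2N^{-9}=O(k^{-1/7}).$$

Here we used that $k\epsilon^2$ is of order $k^{1/21}$, and that $N^9\ge k^{15/7}$.

**Good configurations are traps.** Condition (T1) follows from (a) and (16). By (16), replacing $C$ by any $\Theta\in\mathcal N$ preserves the strict signs of all inner products with guides and probes. Every coordinate direction is the direction of a guide, so every open orthant still contains some $\theta_j$. This implies GC and proves (T2).

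Let $\iota_j$ be the sign of $c_j$. By (15) and (c),

$$\chi(\zeta_{c_j})-\chi(-\iota_je_{19})=e_j,$$

which proves (T3).

**They are slow for large $\Lambda$.** Fix a good $C$. For $a\in\mathbb R^k$, put $S_\pm=\sum_{j:\iota_j=\pm1}a_j$. Let $\delta_c(a)$ equal $a_j$ if $c=c_j$, equal $-a_j$ if $c=-c_j$, and equal zero otherwise. This is well defined by (c). By (15), the first row of $A^*(\Theta)$ minimizes

$$\Lambda\big[q_+(1-S_+)^2+q_-(1-S_-)^2\big]+\sum_{c=\varrho(v,\iota)}q_c\big(1-S_{-\iota}-\delta_c(a)\big)^2,\tag{17}$$

where $q_\pm=F_\Theta(\pm e_{19})^{-19}$ and $q_c=F_\Theta(\zeta_c)^{-19}$. These coefficients are positive and continuous on $\mathcal N$. Neither they nor $\mathcal N$ depend on $\Lambda$.

Suppose that, along a sequence with $\Lambda\to\infty$ and $\Theta\in\mathcal N$, the minimizer always has a nonpositive entry. Both signs occur by (b), so we can compare with a fixed vector having $S_+=S_-=1$. This shows that the minimum of (17) stays bounded. Hence $S_\pm\to1$, and the minimizers are bounded by (T3).

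Pass to a subsequence along which $\Theta$ and the minimizer converge. Comparison with each vector satisfying $S_+=S_-=1$ shows that the limit minimizes the last sum in (17) under these constraints. Under the constraints, that sum equals

$$\sum_j(q_{c_j}+q_{-c_j})\,a_j^2.$$

Its unique constrained minimizer has $a_j$ proportional to $(q_{c_j}+q_{-c_j})^{-1}$ within each sign class, with sum one. All its entries are positive, a contradiction.

Thus $C$ is slow for all large $\Lambda$. There are finitely many good $C$, so one value of $\Lambda$ serves for all of them. ∎

For a single prescribed configuration, the balance in (T1) can be made exact in any dimension.

**Proposition 4.** *Let $2\le n<d$. Let $\hat B$ have unit columns $\hat b_1,\dots,\hat b_k\in\mathbb R^n$ that are pairwise linearly independent and satisfy GC. For every $A^\circ\in\mathbb R^{(d-n)\times k}$ there are a template, a positive multiple $C$ of $\hat B$, and $\phi>0$ such that $C$ is a trap for all sufficiently small $\epsilon$, with $A^*(\Theta)=A^\circ$ on $\mathcal N$.*

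*Proof of Proposition 4.* Let $Q$ range over the cells of $\hat b_1,\dots,\hat b_k$. With $\xi$ uniform in the unit ball, put $\xi_Q=\mathbb E[\xi\mathbf 1_Q(\xi)]$. This vector lies in the open convex cone $Q$. By rotation invariance, there is $\beta_n>0$ such that

$$\sum_{Q:\langle\hat b_j,\xi_Q\rangle>0}\xi_Q=\mathbb E\big[\xi\,\mathbf 1_{\{\langle\hat b_j,\xi\rangle>0\}}\big]=\beta_n\hat b_j\quad\text{for all }j.$$

GC gives $F_{\hat B}(\xi_Q)>0$. Put $Z=\sum_QF_{\hat B}(\xi_Q)$, and define the guides and their weights by

$$\omega_Q=\frac{\lambda\,\xi_Q}{F_{\hat B}(\xi_Q)},\qquad\pi(\omega_Q)=\frac{F_{\hat B}(\xi_Q)}Z,$$

where $\lambda>0$ is small enough that $|\omega_Q|\le1$.

Let $\beta=\frac n{n+1}\lambda\beta_n/Z$. The columns of $C=\beta\hat B$ satisfy (3), and $F_C(\omega_Q)=\beta\lambda$ for every $Q$. With $\phi=\beta\lambda$, condition (T1) holds for all small $\epsilon$.

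Use the same vectors and weights as probes. Then (T2) holds for small $\epsilon$, because its conditions are open and hold at $C$.

The hyperplanes $\hat b_j^\perp$ are distinct, so each contains a point that lies on no other. The two cells adjacent to such a point have activation vectors differing by $e_j$. This proves (T3).

Finally, take $\psi(\omega_Q)=A^\circ\chi(\omega_Q)$. The objective in (4) vanishes at $A^\circ$, so $A^*(\Theta)=A^\circ$. ∎

## 7. Conclusions and Future Work

In the model of [6], large width, random initialization and the geometric condition at time zero do not together imply bounded weights. Nor do they imply that the slow phase ends. Gradient descent can be drawn, with high probability, into a stable valley at infinity where the classification error stays positive at every later step. The number of slow steps at norm at most $R$ has worst-case order $R^{d+1}/\eta$.

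Two questions remain open. The first is the smallest dimension in which Theorem 3.1 holds; for $3\le d<20$, Theorem 3.2 gives only positive probability. The second concerns regularity. Our densities depend on the direction of $s$ arbitrarily close to $\{s=0\}$, and the proof uses this. We do not know whether continuity of the density restores boundedness for almost every initialization when $k\ge d+1$.
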